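# The radius of optimality of Lagrange–Newton iterates, with an example from optimal control

Claude

*Autonomous unpublished manuscript*

Alt's convergence theorem for the Lagrange–Newton method in Banach spaces assumes Lipschitz stability of a quadratic reference problem and, separately, optimality of the iterates for their subproblems. We determine how much of the second assumption follows from the first. Suppose that, for perturbations of size at most $\sigma$, the reference problem has local solutions and multipliers which are Lipschitz with constant $c_Q$. Then, near the solution, each iterate minimizes its subproblem on a ball of radius $\frac12c_Q\sigma e^{-2\sqrt\kappa}$, where $\kappa$ is $c_Q$ times a bound for the Hessian of the Lagrangian. Control problems with convex control constraints and exponentially many controls show that the order $\sqrt\kappa$ of the exponent cannot be improved. If the stable solutions are global, and the constraint set is bounded or $\sigma=\infty$, the second assumption can be dropped.

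**Keywords:** Lagrange–Newton method, Lipschitz stability, two-norm discrepancy, sufficient optimality conditions.

## 1. Introduction

The Lagrange–Newton method is defined by minimizing a sequence of quadratic subproblems. Convergence proofs based on Robinson 1980, however, produce only Kuhn–Tucker points of these subproblems. This is also true of later results on the optimal radius of convergence for generalized equations (Ferreira, Silva 2016). Since the subproblems need not be convex, a separate argument must show that these points are minimizers, and on which set.

In Alt 1994 the two issues appear as two assumptions. His Assumption (A5) asks for Lipschitz stability of the solutions and multipliers of a quadratic reference problem, and leads to an explicit radius $r_4$. His Assumption (A6) postulates a radius $r_5$ within which the Kuhn–Tucker points solve their subproblems. This is the only radius in his convergence theorem for which no estimate is given.

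When the cost may be perturbed by all small elements of the dual space $Z^*$, stability and optimality are known to be closely related. We refer to Poliquin, Rockafellar 1998, Section 5.1 of Bonnans, Shapiro 2000, Drusvyatskiy, Lewis 2013 and Mordukhovich, Nghia 2014. Closest to our approach is the theory of variational convexity (Rockafellar 2019, Khanh, Khoa, Mordukhovich, Phat 2024).

These results do not cover the usual setting of optimal control. There $Z=L^\infty$, and stability is available only for perturbations in the much smaller space $V=L^\infty\subset Z^*$. Stability and optimality are then both derived from a second-order sufficient condition in a weaker norm (Hager 1990, Alt, Malanowski 1993, Osmolovskii, Veliov 2024). Nonconvex subproblems are restricted to a small ball (Tröltzsch 1999, Casas, Mateos 2025). In the converse direction, Dontchev, Malanowski 2000 obtained coercivity from stability for control problems with smooth inequality constraints.

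Here we treat arbitrary closed convex constraint sets and arbitrary Banach spaces $V\subset Z^*$ that separate points, under Alt's smoothness hypotheses. No second-order sufficient condition is assumed. There are three results.

1. Under (A5), each iterate minimizes its subproblem on a ball whose radius is inversely proportional to the current error. Hence (A6) holds with an explicit $r_5$ if the constraint set is bounded, and with $r_5=r_4$ if (A5) holds for perturbations of every size. In general (A6) can fail.
2. If (A5) is weakened to a Lipschitz family of *local* solutions, with no information on their neighborhoods of optimality, the iterates still minimize on balls of radius $\frac12c_Q\sigma e^{-2\sqrt\kappa}$.
3. For $\kappa\ge36$, the factor $\frac12e^{-2\sqrt\kappa}$ cannot be raised above $3\cdot2^{-\sqrt\kappa/3}$. This holds even for strongly regular control problems whose Kuhn–Tucker points are unique in balls of fixed radius. The example uses exponentially many controls and, like Alt, the maximum norm.

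The exponential loss is caused by the two norms. If $Z$ is a Hilbert space and $V=Z^*$, the corresponding factor for the reference problem is at least $1/\kappa$. The first two results are proved in Section 2 and the third in Section 3.

Several tools are borrowed. The differential equation and energy in Lemma 2.2 were found by Suh, Roh, Ryu 2022 as a continuous version of the accelerated gradient method of Kim, Fessler 2021. We use the fact that their identity survives when the inner product is replaced by an indefinite form. Lemma 2.3 combines the descent method of Mine, Fukushima 1981 with a storage function argument in the spirit of Willems 1972. Its linear prototype is the theorem of Krein and Lax on symmetrizable operators (Lax 1954). The matrix in Section 3 is a weighted form of the tridiagonal matrix used for lower bounds in Nesterov 2004.

**Notation:** $B_X(x,r)$ is a closed ball in $X$, and $L(Z,Y)$ is the space of bounded linear operators. The value of a functional $a$ at $z$ is written $az$. For $E\in L(Z,V)$ we put $E(x,y)=(Ex)y$, and we call $E$ symmetric if this form is symmetric. In $\mathbb R^N$, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm or the induced matrix norm.

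## 2. Optimality of the Lagrange–Newton iterates

Let $Z,Y$ be Banach spaces and $C\subset Z$, $K\subset Y$ closed convex sets. Let $f$ and $g$ be twice Fréchet differentiable on an open subset of $Z$, with values in $\mathbb R$ and $Y$. The problem is

$$(\mathrm P)\qquad \text{Minimize } f(z)\quad\text{subject to } z\in C,\ g(z)\in K .$$

Let $V\subset Z^*$ and $\Lambda\subset Y^*$ be continuously embedded Banach spaces, and let $V$ separate the points of $Z$. The products $X=V\times Y$ and $W=Z\times\Lambda$ carry the maximum of the two norms. Put $\mathcal L(z,\lambda)=f(z)-\lambda g(z)$. A pair $(z,\lambda)$ is a *Kuhn–Tucker point* if $z$ is feasible and

$$\mathcal L_z(z,\lambda)(c-z)\ge0\quad\forall c\in C,\qquad \lambda(y-g(z))\ge0\quad\forall y\in K .$$

The Lagrange–Newton subproblem at $w=(z_w,\lambda_w)$ is

$$\begin{aligned}(\mathrm{QP})_w\qquad&\text{Minimize } q_w(z)=f'(z_w)(z-z_w)+\tfrac12\mathcal L_{zz}(w)(z-z_w,z-z_w)\\&\text{subject to } z\in C,\ g(z_w)+g'(z_w)(z-z_w)\in K .\end{aligned}$$

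We write

$$\mathcal T(w)=(\mathcal L_z(w),-g(z_w)),\qquad \mathcal T'(w)(\zeta,\mu)=(\mathcal L_{zz}(w)\zeta-\mu g'(z_w),\,-g'(z_w)\zeta),$$

and assume the following.

**(H1)** $\tilde w=(\tilde z,\tilde\lambda)\in W$ is a Kuhn–Tucker point of (P).

**(H2)** There are $r_1,c_\ell>0$ such that on $B_W(\tilde w,r_1)$ the map $\mathcal T$ has values in $X$, the map $\mathcal T'$ is continuous into $L(W,X)$, and

$$\|\mathcal T'(w)-\mathcal T'(\tilde w)\|\le2c_\ell\|w-\tilde w\|,\qquad \|\mathcal T(\tilde w)-\mathcal T(w)-\mathcal T'(w)(\tilde w-w)\|\le c_\ell\|w-\tilde w\|^2 .$$

After a translation we may take $\tilde z=0$. Put $q=q_{\tilde w}$ and $H=\mathcal L_{zz}(\tilde w)$. For $p=(a,b)\in X$ the perturbed reference problem is

$$(\mathrm{QS})_p\qquad\text{Minimize } q(z)-az\quad\text{subject to } z\in C,\ g(0)+g'(0)z+b\in K .$$

**(H3)** There are $\sigma,c_Q>0$ and a $c_Q$-Lipschitz map $\mathcal S_Q:B_X(0,\sigma)\to W$, $p\mapsto(z_p,\lambda_p)$, with $\mathcal S_Q(0)=\tilde w$, such that $(z_p,\lambda_p)$ is a Kuhn–Tucker point and $z_p$ a local solution of $(\mathrm{QS})_p$.

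Assumptions (H1)–(H3) are in force throughout this section. We fix $c_H>0$ with $\|H\|_{Z\to V}\le c_H$ and set

$$\kappa=c_Qc_H .$$

Some statements also use

**(H4)** Each $z_p$ is a global solution of $(\mathrm{QS})_p$.

REMARK. Assumptions (A1)–(A5) of Alt 1994 imply (H1)–(H4), with his constant $c_\ell=\frac12c_L(3+\|\tilde\lambda\|_\Lambda)$. The first inequality in (H2) follows by adding the Lipschitz estimates in his (A2), and the second is his Lemma 2.1. We have reversed the sign of $b$.

Let $F(z,b)=q(z)$ if $z$ is feasible for $(\mathrm{QS})_{(a,b)}$, and $F(z,b)=+\infty$ otherwise. Put $\varphi(p)=q(z_p)-az_p$.

LEMMA 2.1 *For $p=(a,b)$ and $p'=(a',b')$ in $B_X(0,\sigma)$ and $z\in Z$,*

$$F(z,b')\ge\varphi(p)+az-\lambda_p(b'-b)+\tfrac12H(z-z_p,z-z_p),\tag{2.1}$$

$$\varphi(p')-\varphi(p)=-(a'-a)z_p-\lambda_p(b'-b)+O(\|p'-p\|^2).\tag{2.2}$$

*Moreover, $\varphi$ is concave in $a$.*

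PROOF. Let $F(z,b')<\infty$ and $d=z-z_p$. The Kuhn–Tucker conditions give

$$(q'(z_p)-a)d\ge\lambda_pg'(0)d\ge-\lambda_p(b'-b).$$

Expanding $q-a$ at $z_p$ yields (2.1). Taking $z=z_{p'}$ in (2.1) we get

$$\varphi(p')-\varphi(p)\ge-(a'-a)z_{p'}-\lambda_p(b'-b)+\tfrac12H(z_{p'}-z_p,z_{p'}-z_p).$$

This inequality, the one with $p$ and $p'$ exchanged, and the Lipschitz continuity of $\mathcal S_Q$ give (2.2).

Now consider a segment $p(t)=(a+te,b)$ in the ball, and let $\phi(t)=\varphi(p(t))$. By (2.2), $\phi'(t)=-ez_{p(t)}$ is Lipschitz. For $s$ near $t$, the point $z_{p(s)}$ is feasible for $(\mathrm{QS})_{p(t)}$ and close to the local solution $z_{p(t)}$. Hence

$$0\le\phi(s)+(t-s)\phi'(s)-\phi(t).$$

If $\phi''(t)$ exists, the right-hand side is $-\frac12\phi''(t)(s-t)^2+o((s-t)^2)$. Thus $\phi''\le0$ almost everywhere, and $\phi$ is concave. ∎

The next lemma replaces the unspecified neighborhoods in (H3) by explicit ones.

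LEMMA 2.2 *Let $p=(a,b)\in B_X(0,\sigma)$. Then $F(z,b)\ge\varphi(p)+az$ whenever*

$$\|z-z_p\|\le\frac{c_Q(\sigma-\|p\|)}{2\sinh^2\sqrt\kappa}.\tag{2.3}$$

PROOF. Put $\zeta=z-z_p$. For $\|e\|_V\le\sigma-\|p\|$ define

$$\psi(e)=\varphi(a+e,b)+(a+e)z,\qquad d(e)=z-z_{(a+e,b)} .$$

By Lemma 2.1, $\psi$ is concave with derivative $d(e)$, and $F(z,b)\ge\psi(e)+\frac12H(d(e),d(e))$. It therefore suffices to find $e$ with

$$\psi(e)-\psi(0)\ge-\tfrac12H(d(e),d(e)).\tag{2.4}$$

Consider the Volterra equation in $C([0,1];Z)$

$$v(t)=\int_0^t\frac{(1-s)^4-(1-t)^4}{(1-s)^3}\,d(-Hv(s))\,ds .\tag{2.5}$$

Its kernel lies between $0$ and $4(t-s)$. Let $\beta(t)=\|\zeta\|(\cosh(2\sqrt\kappa\,t)-1)/\kappa$, and suppose that $\|v(t)\|\le\beta(t)$ for all $t$. Then $\|Hv(t)\|_V\le\sigma-\|p\|$ by (2.3), so the right-hand side of (2.5) is defined. Its norm is at most

$$4\int_0^t(t-s)\big(\|\zeta\|+\kappa\beta(s)\big)\,ds=\beta(t).$$

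Since $d$ is Lipschitz, Picard iteration from $v=0$ converges to a solution of (2.5).

Write $\tau=1-t$, $d_t=d(-Hv(t))$, $\Psi(t)=\psi(-Hv(t))$ and $[x,y]=-H(x,y)$. On $[0,1)$ we have

$$\dot v=4\tau^3\int_0^t\frac{d_s}{(1-s)^3}\,ds,\qquad \ddot v=-\frac3\tau\dot v+4d_t,\qquad\dot\Psi=[\dot v,d_t].$$

Define

$$\mathcal E(t)=\frac{4(\Psi(1)-\Psi(t))}{\tau^2}+\frac{[\dot v,\dot v]}{2\tau^2}+\frac{2[\dot v,v-v(1)]}{\tau^3}.$$

Differentiate and substitute $\ddot v$. All terms containing $\dot v$ cancel, which leaves

$$\dot{\mathcal E}(t)=\frac8{\tau^3}\big(\Psi(1)-\Psi(t)-[v(1)-v(t),d_t]\big).$$

This is nonpositive because $\psi$ is concave. No sign condition on $[\cdot,\cdot]$ has been used.

As $t\to1$, the formula for $\dot v$ and the continuity of $d_t$ give $\dot v/\tau\to2d_1$. By integration,

$$\frac{v-v(1)}{\tau^2}\to-d_1,\qquad\frac{\Psi(1)-\Psi(t)}{\tau^2}\to[d_1,d_1].$$

Hence $\mathcal E(t)\to(4+2-4)[d_1,d_1]$, and

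$$4(\Psi(1)-\Psi(0))=\mathcal E(0)\ge2[d_1,d_1].$$

This is (2.4) for $e=-Hv(1)$. ∎

REMARK. If $Z$ is a Hilbert space and $V=Z^*=Z$, then (2.3) can be replaced by $\|\zeta\|<c_Q(\sigma-\|p\|)/\kappa$. Indeed, let $e$ maximize $\psi(e)-\|e\|^2/(2c_H)$ on the ball $\|e\|\le\sigma-\|p\|$. Then

$$\|e\|^2/c_H\le e\,d(e)\le\psi(e)-\psi(0)\le e\zeta .$$

So $e$ is an interior point, $e=c_Hd(e)$, and (2.4) follows.

Problem $(\mathrm{QP})_w$ differs from the problems $(\mathrm{QS})_p$ in its Hessian and its constraint operator. We describe such a change by a symmetric $E\in L(Z,V)$ and a $D\in L(Z,Y)$ for which

$$M_{E,D}(\zeta,\mu)=(\mu D-E\zeta,\ D\zeta)$$

defines an element of $L(W,X)$. Given $\bar p=(\bar a,\bar b)$ and $(\bar z,\bar\lambda)=\mathcal S_Q(\bar p)$, put

$$\Gamma(\zeta)=F(\bar z+\zeta,\bar b+D\zeta)-q(\bar z)-\bar a\zeta+\bar\lambda D\zeta+\tfrac12E(\zeta,\zeta).\tag{2.6}$$

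We now show that the smallness condition in Robinson's implicit-function theorem also preserves optimality.

LEMMA 2.3 *Let $s,\varepsilon>0$ satisfy $\|\bar p\|+s\le\sigma$ and $\|M_{E,D}\|\le\varepsilon<1/c_Q$. Let $\|\zeta\|\le s/\varepsilon$, and suppose that*

$$F(\bar z+\zeta,b)\ge\varphi(a,b)+a(\bar z+\zeta)\quad\text{for all }(a,b)\in B_X(\bar p,s).\tag{2.7}$$

*Then $\Gamma(\zeta)\ge0$.*

PROOF. For $p=(a,b)\in B_X(0,s)$ put

$$\varphi_0(p)=\varphi(\bar p+p)-\varphi(\bar p)+a\bar z+\bar\lambda b,\qquad(z(p),\lambda(p))=\mathcal S_Q(\bar p+p)-(\bar z,\bar\lambda).$$

These functions vanish at $0$ and satisfy (2.2), and $\varphi_0$ is concave in $a$. The function

$$\Phi(x,b)=\sup_{\|a\|_V\le s}\{\varphi_0(a,b)+ax\}$$

is convex and Lipschitz in $x$. By concavity, the supremum for $x=z(a,b)$ is attained at $a$. Thus

$$\Phi(z(a,b),b)-az(a,b)=\varphi_0(a,b)\le\Phi(x,b)-ax\qquad\forall x\in Z.\tag{2.8}$$

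By (2.7),

$$\Gamma(\zeta)\ge\gamma:=\Phi(\zeta,D\zeta)+\tfrac12E(\zeta,\zeta),$$

so it suffices to prove $\gamma\ge0$.

Let $B=B_Z(0,s/\varepsilon)$. Let $\mathcal H$ be the set of differentiable functions $h:B\to\mathbb R$ with $h(0)=0$ and $h'(0)=0$ for which $h':B\to V$ is $\varepsilon$-Lipschitz. These functions are uniformly bounded on $B$.

*Step 1.* Fix $h\in\mathcal H$ and $\|b\|\le s$. The map $N(x)=z(-h'(x),b)$ sends $B$ into $B_Z(0,c_Qs)\subset B$ and is a contraction with factor $c_Q\varepsilon$. We claim that its fixed point $y(b)$ minimizes $G=\Phi(\cdot,b)+h$ on $B$.

Take $x_0\in B$ and $0<\tau<1$, and put $x_{k+1}=x_k+\tau(N(x_k)-x_k)$. By (2.8),

$$\Phi(N(x_k),b)-\Phi(x_k,b)+h'(x_k)(N(x_k)-x_k)\le0 .$$

Convexity of $\Phi(\cdot,b)$ and Taylor's formula for $h$ then give

$$G(x_{k+1})\le G(x_k)+c\,\tau^2\|N(x_k)-x_k\|^2,$$

with $c$ independent of $k$ and $\tau$. We also have

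$$\|N(x_k)-x_k\|\le2\|x_k-y(b)\|\le2\big(1-\tau(1-c_Q\varepsilon)\big)^k\|x_0-y(b)\| .$$

Summing over $k$ yields $G(y(b))\le G(x_0)+O(\tau)$. The claim follows as $\tau\to0$.

*Step 2.* Put $a(b)=-h'(y(b))$ and $p(b)=(a(b),b)$, so that $y(b)=z(p(b))$. Since $\|a(b)-a(b')\|\le c_Q\varepsilon\|p(b)-p(b')\|$ and $c_Q\varepsilon<1$, we have

$$\|p(b)-p(b')\|=\|b-b'\|.$$

By (2.8), the minimum in Step 1 is

$$m(b)=\varphi_0(p(b))+a(b)y(b)+h(y(b)).$$

Expand the three terms, using (2.2) for the first. The increments of $a(b)$ and $y(b)$ cancel to first order, so

$$m(b')-m(b)=-\lambda(p(b))(b'-b)+O(\|b'-b\|^2).$$

Now define $h^+(x)=m(Dx)+\frac12E(x,x)$ on $B$. This is possible because $\|Dx\|\le s$. Its derivative

$$(h^+)'(x)=Ex-\lambda(p(Dx))D$$

is, up to sign, the first component of $M_{E,D}(x,\lambda(p(Dx)))$. The map $x\mapsto\lambda(p(Dx))$ is Lipschitz with constant $c_Q\varepsilon<1$, so $(h^+)'$ is $\varepsilon$-Lipschitz. Since $y(0)=0$, both $h^+$ and its derivative vanish at $0$. Hence $h^+\in\mathcal H$.

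*Step 3.* Let $h_0=0$ and $h_{k+1}=h_k^+$. Using $\zeta$ as a competitor in the minimum $m(D\zeta)$ gives $h_{k+1}(\zeta)\le h_k(\zeta)+\gamma$. The sequence $h_k(\zeta)$ is bounded, and therefore $\gamma\ge0$. ∎

Define

$$r_*=\min\Big\{r_1,\ \frac1{3c_Qc_\ell},\ \Big(\frac\sigma{6c_\ell}\Big)^{1/2}\Big\},\qquad\rho=\tfrac12c_Q\sigma e^{-2\sqrt\kappa}.\tag{2.9}$$

Let $\mathcal J$ be the set of symmetric $J\in L(Z,V)$ with $\|J\|\le1$. For every $\zeta\ne0$ there is a $J\in\mathcal J$ with $J(\zeta,\zeta)>0$. Indeed, choose $e\in V$ with $e\zeta\ne0$ and normalize the operator $x\mapsto(ex)e$.

LEMMA 2.4 *If $\|\bar p\|\le\sigma/2$, $\|M_{E,D}\|\le2/(3c_Q)$ and $\|\zeta\|\le\rho$, then $\Gamma(\zeta)\ge J(\zeta,\zeta)/(6c_Q)$ for all $J\in\mathcal J$.*

PROOF. Let $s=\rho/c_Q$ and $p\in B_X(\bar p,s)$. Then $\|\bar z+\zeta-z_p\|\le2c_Qs$, and

$$\sigma-\|p\|\ge s\,(e^{2\sqrt\kappa}-1)\ge4s\sinh^2\sqrt\kappa .$$

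So (2.7) holds by Lemma 2.2. For $0<\alpha<1/(3c_Q)$, apply Lemma 2.3 with $E-\alpha J$ in place of $E$ and with $\varepsilon=2/(3c_Q)+\alpha$. This gives $\Gamma(\zeta)\ge\frac\alpha2J(\zeta,\zeta)$. Now let $\alpha\to1/(3c_Q)$. ∎

THEOREM 2.5 *Suppose (H1)–(H3) hold, and let $r=\|w-\tilde w\|\le r_*$. Then $(\mathrm{QP})_w$ has a Kuhn–Tucker point $\mathcal S(w)=(\bar z_w,\bar\lambda_w)$ with*

$$\|\mathcal S(w)-\tilde w\|\le3c_Qc_\ell r^2\tag{2.10}$$

*and the following properties.*

*(a) For all $J\in\mathcal J$ and all feasible $z$ with $\|z-\bar z_w\|\le\rho$,*

$$q_w(z)\ge q_w(\bar z_w)+\frac1{6c_Q}J(z-\bar z_w,z-\bar z_w).$$

*In particular, $\bar z_w$ is the unique minimizer in this ball.*

*(b) If (H4) also holds, then $q_w(z)>q_w(\bar z_w)$ for all feasible $z\neq\bar z_w$ with $4c_\ell r\|z-\bar z_w\|<\sigma$.*

PROOF. The construction of $\mathcal S(w)$ is that of Robinson 1980 and Alt 1994. Put $E=\mathcal L_{zz}(w)-H$ and $D=g'(z_w)-g'(0)$. Then $M_{E,D}=\mathcal T'(\tilde w)-\mathcal T'(w)$ has norm at most $2c_\ell r\le2/(3c_Q)$. A point $\xi\in W$ is a Kuhn–Tucker point of $(\mathrm{QP})_w$ if and only if it is one of $(\mathrm{QS})_{\pi(\xi)}$, where

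$$\pi(\xi)=\mathcal T(\tilde w)-\mathcal T(w)-\mathcal T'(w)(\tilde w-w)+M_{E,D}(\xi-\tilde w).$$

On $B_W(\tilde w,r)$ we have $\|\pi(\xi)\|\le3c_\ell r^2\le\min\{\sigma/2,r/c_Q\}$. Hence $\mathcal S_Q\circ\pi$ is a contraction of this ball, and its fixed point $\mathcal S(w)$ satisfies (2.10).

Let $\bar p=\pi(\mathcal S(w))$. Then $q_w'(\bar z_w)=q'(\bar z_w)-\bar a+\bar\lambda_wD$. Moreover, $z=\bar z_w+\zeta$ is feasible for $(\mathrm{QP})_w$ exactly when $F(z,\bar b+D\zeta)<\infty$. For such $z$,

$$q_w(z)-q_w(\bar z_w)=\Gamma(\zeta).$$

Thus (a) follows from Lemma 2.4.

Under (H4), condition (2.7) holds with $s=\sigma/2$ for every $\zeta$. Let $\zeta\ne0$ and $4c_\ell r\|\zeta\|<\sigma$. Choose $\alpha>0$ so small that $\varepsilon=2c_\ell r+\alpha$ satisfies $c_Q\varepsilon<1$ and $\varepsilon\|\zeta\|\le s$. Lemma 2.3 applied to $E-\alpha J$ gives $\Gamma(\zeta)\ge\frac\alpha2J(\zeta,\zeta)$ for all $J\in\mathcal J$. This proves (b). ∎

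The *localized* Lagrange–Newton method with radius $\Delta$ minimizes $(\mathrm{QP})_{w_k}$ under the additional constraint $\|z-z_k\|\le\Delta$. We write $\sigma=\infty$ if (H3) holds on all of $X$.

THEOREM 2.6 *Suppose (H1)–(H3) hold, and let $r_0=\|w_0-\tilde w\|<r_*$. Then $\delta=3c_Qc_\ell r_0<1$, and the iterates $w_{k+1}=(z_{k+1},\lambda_{k+1})=\mathcal S(w_k)$ satisfy $\|w_k-\tilde w\|\le r_0\delta^{2^k-1}$. Moreover:*

*(a) If $2r_0\le\Delta\le\rho/2$, then $z_{k+1}$ is the unique solution of the localized subproblem.*

*(b) If $\sigma=\infty$, or if (H4) holds, $C$ is bounded and $4c_\ell r_0\operatorname{diam}C<\sigma$, then $z_{k+1}$ is the unique global solution of $(\mathrm{QP})_{w_k}$.*

PROOF. The error bound follows from (2.10) by induction. In (a) we have $z_{k+1}\in B_Z(z_k,\Delta)\subset B_Z(z_{k+1},\rho)$, so Theorem 2.5(a) applies. If $\sigma=\infty$, we may use Theorem 2.5(a) with arbitrarily large $\rho$. The remaining case is Theorem 2.5(b). ∎

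REMARK. For $\sigma=\infty$, which is the case in Section 3 of Alt 1994, we have $r_*\ge r_4$. Assumption (A6) and the radius $r_5$ can then be deleted from his results.

For finite $\sigma$ and unbounded $C$ they cannot. Take $Z=V=\mathbb R$, $Y=\{0\}$, $C=[0,\infty)$ and $f(z)=2\sigma z-c_\ell z^3/3$. Then (H1)–(H4) and his (A1)–(A5) hold with $z_p=0$. For $z_w=r>0$,

$$q_w(z)-q_w(0)=(2\sigma+c_\ell r^2)z-c_\ell rz^2 .$$

This is unbounded below, and it is negative for $z>2\sigma/(c_\ell r)+r$. So the radius $\sigma/(4c_\ell r)$ in Theorem 2.5(b) is optimal up to a constant factor.

We have not assumed that $\tilde z$ is a local solution of (P). This also follows from stability.

THEOREM 2.7 *Suppose (H1)–(H3) hold. If $z$ is feasible for (P) and $\|z-\tilde z\|\le\min\{r_*,\rho\}$, then*

$$f(z)\ge f(\tilde z)+\frac1{6c_Q}J(z-\tilde z,z-\tilde z)\qquad\forall J\in\mathcal J .$$

PROOF. Recall that $\tilde z=0$. Take $\bar p=0$ and

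$$E=2\int_0^1(1-t)\big(\mathcal L_{zz}(tz,\tilde\lambda)-H\big)\,dt,\qquad D=\int_0^1\big(g'(tz)-g'(0)\big)\,dt .$$

By (H2), $\|M_{E,D}\|\le(\frac23+1)c_\ell\|z\|\le2/(3c_Q)$. Since $g(z)=g(0)+g'(0)z+Dz$, we have $F(z,Dz)=q(z)$. Taylor's formula for $\mathcal L(\cdot,\tilde\lambda)$ gives

$$f(z)-f(0)=q(z)+\tilde\lambda Dz+\tfrac12E(z,z)=\Gamma(z).$$

Now apply Lemma 2.4. ∎

## 3. Control problems with an exponentially small radius of optimality

We consider the class studied in Section 3 of Alt 1994:

$$\begin{aligned}(\mathrm O)\qquad&\text{Minimize } f(u)=\int_0^Tf^0(u(t),x(t))\,dt\\&\text{subject to } \dot x=A(t)x+B(t)u,\quad x(0)=x_0,\quad u(t)\in U\ \text{ a.e.}\end{aligned}$$

Here $A$ and $B$ are essentially bounded, $U\subset\mathbb R^m$ is closed and convex, and $f^0$ has locally Lipschitz second derivatives. We eliminate the state and take $Y=\{0\}$ and

$$Z=V=L^\infty(0,T;\mathbb R^m),\qquad\|u\|_\infty=\operatorname{ess\,sup}_t|u(t)|_\infty,$$

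with the $L^2$ pairing. The linear part of the control-to-state map and its transpose are bounded on $L^\infty$. Hence $f':Z\to V$ has a locally Lipschitz derivative, and (H2) holds. The identity belongs to $\mathcal J$, so Theorems 2.5 and 2.7 give the following.

THEOREM 3.1 *Let $\tilde u$ be a Kuhn–Tucker point of (O) at which (H3) holds. Then*

$$f(u)\ge f(\tilde u)+\frac1{6c_Q}\|u-\tilde u\|_2^2$$

*for all feasible $u$ with $\|u-\tilde u\|_\infty\le\min\{r_*,\rho\}$. For $\|w-\tilde u\|_\infty\le r_*$, the same growth holds for $(\mathrm{QP})_w$ on the $L^\infty$ ball of radius $\rho$ around $\mathcal S(w)$.*

Thus $L^\infty$ stability of local solutions forces quadratic growth in $L^2$ for every closed convex $U$. We now show that the exponential factor in $\rho$ is unavoidable in this class.

Fix $n\ge1$. Split the coordinates of $\mathbb R^N$, $N=(4^{n+1}-1)/3$, into blocks $I_0,\dots,I_n$ with $|I_j|=4^j$. The vectors $e_j=2^{-j}\mathbf 1_{I_j}$ are orthonormal. Define the positive semidefinite matrix

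$$R=2n(n+1)\sum_{j=1}^n(e_j-e_{j-1})(e_j-e_{j-1})^T .$$

Since $|\langle e_j,v\rangle|\le2^j|v|_\infty$, each entry of $Rv$ has absolute value at most $2n(n+1)(\frac12+2+2)|v|_\infty$. Hence

$$|R|_\infty\le9n(n+1).\tag{3.1}$$

Define the convex function

$$\chi(\xi)=\max_{|v|_\infty\le1}\Big\{\langle(I+R)v,\xi\rangle-\tfrac12\langle v,(R+R^2)v\rangle\Big\}.\tag{3.2}$$

The expression in braces is concave in $v$. So a point $v$ of the cube is a maximizer if and only if $(I+R)(\xi-Rv)$ lies in the normal cone to the cube at $v$. The maximizers form a compact convex set, and its image under $I+R$ is the subdifferential $\partial\chi(\xi)$. In particular, every $v$ in the cube is a maximizer for $\xi=Rv$, and $\chi(Rv)=\frac12\langle v,(R+R^2)v\rangle$.

For a small $\theta>0$ put

$$U=\{u=(\xi,\eta)\in\mathbb R^N\times\mathbb R:\ \eta\ge\theta\chi(\xi)\},\qquad f^0(u)=\frac\eta\theta-\frac12|\xi|^2 .\tag{3.3}$$

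LEMMA 3.2 *For all sufficiently small $\theta$ there is a map $a\mapsto u_a$ on $\{a\in\mathbb R^{N+1}:|a|_\infty\le\frac12\}$, with $u_0=0$, such that:*

*(i) the map is Lipschitz in the maximum norm with constant $9(n+1)^2$;*

*(ii) $u_a$ minimizes $f^0(u)-\langle a,u\rangle$ on $\{u\in U:|u-u_a|\le\frac25\}$;*

*(iii) $u_a$ is the only Kuhn–Tucker point $u$ of this function on $U$ with $|u-u_a|_\infty\le\frac14$.*

PROOF. Write $a=(a',a'')\in\mathbb R^N\times\mathbb R$, $\vartheta=\theta a''$ and $P=I-\vartheta(I+R)$. For small $\theta$ we have $\vartheta<1$ and, uniformly in $a$,

$$|P^{-1}|_\infty\le\tfrac65,\quad\frac{|P|_\infty}{1-\vartheta}\le\tfrac65,\quad(I+R)P\succeq\tfrac9{10}I,\quad(1-\vartheta)\big(I+(I+R)^{-1}\big)\succeq I,\tag{3.4}$$

because these inequalities are strict at $\vartheta=0$. A point $(\xi,\eta)$ is a Kuhn–Tucker point exactly when $\eta=\theta\chi(\xi)$ and

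$$\xi+a'=(1-\vartheta)(I+R)v\quad\text{for some maximizer $v$ in (3.2).}\tag{3.5}$$

Put

$$v_a=P^{-1}a',\qquad\xi_a=Rv_a,\qquad u_a=(\xi_a,\theta\chi(\xi_a)).$$

Then $|v_a|_\infty\le\frac35$, and $(\xi_a,v_a)$ satisfies (3.5). As $\theta\to0$, the map $a\mapsto u_a$ converges in $C^1$ to $a\mapsto(Ra',0)$. Together with (3.1), this gives (i).

For (ii) let $|\zeta|\le\frac25$. Then $v=v_a+(I+R)^{-1}\zeta$ lies in the cube. Inserting it in (3.2) gives

$$\chi(\xi_a+\zeta)-\chi(\xi_a)-\langle(I+R)v_a,\zeta\rangle\ge\tfrac12\big\langle\zeta,(I+(I+R)^{-1})\zeta\big\rangle .$$

By (3.5), the value of $f^0-\langle a,\cdot\rangle$ at a point $(\xi_a+\zeta,\eta)\in U$ exceeds its value at $u_a$ by at least

$$\tfrac12(1-\vartheta)\big\langle\zeta,(I+(I+R)^{-1})\zeta\big\rangle-\tfrac12|\zeta|^2 .$$

This is nonnegative by (3.4).

For (iii) let $(\xi,v)$ satisfy (3.5), with $\zeta=\xi-\xi_a\ne0$. Put $\nu=v-v_a$. Then $\zeta=(1-\vartheta)(I+R)\nu$, so $\nu\neq0$. The vector

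$$\omega=(I+R)(\xi-Rv)=(I+R)P\nu=\frac{P\zeta}{1-\vartheta}$$

is normal to the cube at $v$, and $\langle\omega,\nu\rangle\ge\frac9{10}|\nu|^2>0$. Hence there is an index $i$ with $\omega_i\ne0$ and $\omega_i\nu_i\ge\frac9{10}\nu_i^2$. For this index $|v_i|=1$, so $|\nu_i|\ge\frac25$ and $|\omega_i|\ge\frac9{25}$. By (3.4), $|\zeta|_\infty\ge\frac56\cdot\frac9{25}>\frac14$. ∎

Although no other Kuhn–Tucker point is near $0$, a point of lower cost is exponentially close to it.

LEMMA 3.3 *Let $\hat\xi=5(n+1)e_n$ and $\hat u=(\hat\xi,\theta\chi(\hat\xi))\in U$. Then $f^0(\hat u)<0=f^0(0)$. For small $\theta$, $|\hat u|_\infty=5(n+1)2^{-n}$.*

PROOF. Put $\mu=5(n+1)$. By (3.2) and (3.3),

$$f^0(\hat u)=\max_{|v|_\infty\le1}\Big\{\langle v,\hat\xi\rangle-\tfrac12\langle v,Rv\rangle-\tfrac12|\hat\xi-Rv|^2\Big\}.$$

Let $|v|_\infty\le1$ and $t=\langle e_n-e_0,v\rangle$. The block $I_0$ has one element, so $\langle v,\hat\xi\rangle\le\mu+\mu t$. The Cauchy–Schwarz inequality gives $\langle v,Rv\rangle\ge2(n+1)t^2$. The vector $e_0+\dots+e_n$ lies in the kernel of $R$ and has squared length $n+1$, so $|\hat\xi-Rv|^2\ge\mu^2/(n+1)$. Maximizing over $t$ we obtain

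$$f^0(\hat u)\le\mu+\frac{\mu^2}{4(n+1)}-\frac{\mu^2}{2(n+1)}=-\frac\mu4 .$$

Finally, $|\hat\xi|_\infty=\mu2^{-n}$, and the last component of $\hat u$ tends to $0$ with $\theta$. ∎

THEOREM 3.4 *For every $n\ge1$ there is a problem (O) with $m=(4^{n+1}+2)/3$ controls, a concave quadratic cost independent of the state, and a strict local solution $\tilde u=0$, such that:*

*(a) (H1)–(H3) hold with $\sigma=\frac12$, $c_H=1$, $c_Q=\kappa=9(n+1)^2$ and arbitrary $r_1,c_\ell>0$;*

*(b) for $\|a\|_\infty\le\frac12$, the local solution of $(\mathrm{QS})_a$ in (H3) has no other Kuhn–Tucker point within $L^\infty$ distance $\frac14$;*

*(c) there is a feasible control $\hat u$ with $f(\hat u)<f(\tilde u)$ and*

$$\|\hat u-\tilde u\|_\infty=\tfrac{10}3\sqrt\kappa\;2^{-\sqrt\kappa/3};$$

*(d) if $\Delta$ exceeds this number, no sequence generated by the localized Lagrange–Newton method converges to $\tilde u$ in $L^\infty$.*

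PROOF. Use the data (3.3) with small $\theta$, and assign to $a\in L^\infty$ the control $t\mapsto u_{a(t)}$. The Kuhn–Tucker conditions of $(\mathrm{QS})_a$ are equivalent to their pointwise form, and all constants in Lemma 3.2 are uniform in $a$. This gives (a) and (b). Strict local optimality follows from Theorem 3.1, and the constant control of Lemma 3.3 gives (c).

Since $f$ is quadratic, $q_w$ and $f$ differ by a constant. If $u_k\to0$, then $\hat u$ is feasible for the localized subproblem for all large $k$. Thus $f(u_{k+1})\le f(\hat u)<f(0)$, which contradicts the continuity of $f$. ∎

To compare the two bounds, let $\rho^*(\kappa)$ be the supremum of all numbers $c$ with the following property. For every problem satisfying (H1)–(H3) with $c_Qc_H=\kappa$, and every $w\in B_W(\tilde w,r_*)$, the point $\bar z_w$ minimizes $(\mathrm{QP})_w$ on $B_Z(\bar z_w,c\,c_Q\sigma)$.

THEOREM 3.5 *For all $\kappa\ge36$,*

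$$\tfrac12e^{-2\sqrt\kappa}\le\rho^*(\kappa)\le3\cdot2^{-\sqrt\kappa/3}.$$

*The same bounds hold if only strongly regular problems of the form (O), with any number of controls, are admitted.*

PROOF. The lower bound is Theorem 2.5(a). For the upper bound, apply Theorem 3.4 with $n+1=\lfloor\sqrt\kappa/3\rfloor$, and enlarge $c_H$ so that $c_Qc_H=\kappa$. The problem is strongly regular in the sense of Robinson 1980 by parts (a) and (b). Taking $w=\tilde w$ gives

$$\rho^*(\kappa)\le\frac{5(n+1)2^{-n}}{\frac92(n+1)^2}\le\tfrac59\,2^{-n}\le3\cdot2^{-\sqrt\kappa/3}.\qquad∎$$

REMARK. Theorem 3.5 determines the order of $\log\rho^*(\kappa)$ but not the constant, and its upper bound says nothing about a fixed number of controls. In the example, optimality comes from the curvature of $U$, and the coercivity assumption (B3) of Alt 1994 fails. Under (B3) the problems $(\mathrm{QS})_p$ are convex, so the larger balls of Theorem 2.5(b) are available.

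Assumption (H3) requires local optimality for all small perturbations. We do not know whether, for $V\ne Z^*$, strong regularity and local optimality at $p=0$ alone imply it.
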